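# Tight Profit Bounds for Pre-planned Capacity Allocation in UAV-provided Mobile Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that sells mobile services pays for waiting and for serving from one battery. Wang and Duan price such services optimally under two planning rules: the battery is split between hovering time and service capacity in advance, and UAVs sharing a hotspot hover equally long. We determine how much profit can be gained by dropping these rules, in their continuous-time model with known Poisson demand and i.i.d. valuations of finite mean. For one UAV at one hotspot, the gain is at most a factor $\gamma=1.3178\ldots$, and this constant is sharp. For $n$ identical UAVs that reach a hotspot together and cannot relaunch, the gain is at most a factor 2. No smaller constant works for all $n$, since staggered retirement can gain a factor approaching $2-1/n$. Finally, let $N$ UAVs launch together and move freely among hotspots, with flight drawing at least as much power as hovering. The sharp factor is then $2-1/N$, in the limit where the energy on arrival at every hotspot is large relative to the energy per service.

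## I. Introduction

UAVs can bring Internet access, edge computing and cached content to places where demand arises at short notice. The profit from such UAV-provided services (UPS) is limited by the battery. Waiting for a user with a high valuation consumes energy that could have served other users, and every sale shortens the time left to wait.

Wang and Duan [1] (see also [2]) capture this trade-off in three stages. Stage I assigns UAVs to hotspots. Stage II fixes a hovering time and a service capacity for each hotspot. Stage III sells that capacity by optimal dynamic pricing. The split chosen in Stage II is never revised, and UAVs at the same hotspot receive a common hovering time on grounds of symmetry. Adapting the hovering time to realized demand is proposed in [1] as future work.

The cost of these two rules is not quantified in [1]. A fixed split strands energy whenever the capacity sells out early or remains unsold. Equal hovering times keep the whole fleet aloft although one UAV suffices to meet the users. This paper asks how much more an unrestricted online policy can earn.

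Several works bound the loss of simple pricing rules. Gallego and van Ryzin [3] analyze a fixed price for a given stock and deadline. Besbes, Elmachtoub and Sun [4] prove a $15/19$ guarantee for static pricing of reusable resources, a subject developed further in [5]. Jiang [6] studies thresholds that depend only on the remaining stock. These works restrict the prices, whereas here prices are free and the division of energy is restricted. A single adaptive UAV resembles a resource that is blocked for a fixed time after each sale, which [7] compares with a prophet. Retiring vehicles one at a time is a classical idea in fleet range problems [8], which involve neither pricing nor random demand. We know of no earlier tight bound for either rule of [1].

Our contributions are as follows.

- *Bounds on dynamic pricing (Section III):* We bound the adaptive profit of one UAV from above, and the profit of a fixed split from below, through two parameters of the demand. We also show how a fixed split can imitate an arbitrary policy.
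- *Exact cost of a pre-planned split (Section IV):* One UAV at one hotspot keeps at least $1/\gamma\approx75.88\%$ of the adaptive optimum, for every battery size and every valuation distribution with finite mean. Uniform valuations show that this is tight.
- *Exact cost for cooperative UAVs (Section V-A):* A fleet arriving together at one hotspot keeps at least half of the optimum, and this is tight as the fleet grows. Equal hovering times can lose a constant fraction even for two UAVs with exponential valuations and arbitrarily large batteries.
- *All three stages against a mobile fleet (Section V-B):* For large batteries, with flight drawing at least hovering power, free movement among hotspots leaves the sharp factor at $2-1/N$.

## II. System Model and Problem Formulation

We use the continuous-time version of the model in [1]. Users reach a hotspot as a Poisson process of known rate $\alpha>0$. Their private valuations are i.i.d. copies of a variable $v$ with known distribution. A user who is quoted price $p$ buys if $v\ge p$ and otherwise leaves. Each UAV spends one unit of energy per unit of hovering time. A sale is instantaneous and costs $c>0$ units, which may be divided among the UAVs present. Profit means expected total payment.

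**Assumption II.1.** The valuation satisfies $v\ge0$ and $0<\mathbb E v<\infty$.

Our upper bounds need nothing more. Our examples are also regular, as [1] assumes: $v-(1-F(v))/f(v)$ is increasing, where $F$ and $f$ are the CDF and PDF.

Let $R_k(T)$ be the optimal profit from selling at most $k$ services within time $T$. If $n$ UAVs arrive together with energy $B$ each, Stages II and III of [1] earn
$$S_n(B)=\max_{k\in\mathbb Z,\ 0\le k\le nB/c}R_k(B-ck/n).\tag{1}$$
For $N$ UAVs with initial energy $B_0$, and hotspots at distances $D_1,\dots,D_M$, Stage I earns
$$\Phi^*=\max_{n_1+\dots+n_M=N}\ \sum_m S^{(m)}_{n_m}(B_0-D_m).\tag{2}$$
Here $S^{(m)}_n$ is (1) for hotspot $m$, and $S_0^{(m)}=0$.

Our benchmark at one hotspot is the supremum $V_n(B)$ of the profit over all policies that do not see the future. A policy chooses the prices, which UAVs supply each sale, and when each UAV retires. Every UAV hovers from time 0 until it retires, and retirement is final. Clearly $V_n\ge S_n$. We write $V=V_1$ and $S=S_1$.

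Define
$$H(z)=\alpha\sup_{p\ge0}\,(p-z)\Pr(v\ge p).\tag{3}$$
This function is nonnegative, convex, nonincreasing and Lipschitz. Also $H(0)>0$, and $H(z)\to0$ as $z\to\infty$. The Bellman equations are
$$R_k'=H(R_k-R_{k-1}),\qquad R_k(0)=0,\quad R_0\equiv0,\tag{4}$$
$$V'(b)=H\big(V(b)-V(b-c)\big)\ \text{ for }b>c,\qquad V=0\ \text{ on }[0,c].\tag{5}$$
They are verified in the usual way [3]. Payments so far plus the solution at the current state form a supermartingale, and nearly maximizing prices in (3) make its drift arbitrarily small.

Call a hotspot *open* when the UAVs there hold at least $c$ units in total. For any policy, let $\theta$ be the total open time, $Q$ the number of sales and $\Pi$ the profit at that hotspot. Bars denote expectations. By (3),
$$\Pi\le z\bar Q+H(z)\bar\theta\qquad\text{for all }z\ge0.\tag{6}$$
For the same reason, $R_k(T)\le zk+H(z)T$.

## III. Bounds on Dynamic UPS Pricing in Stage III

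For a Poisson variable $Z$ with mean $\mu$, let
$$g_k(\mu)=\mathbb E\min(k,Z)=k-e^{-\mu}\sum_{i<k}(k-i)\frac{\mu^i}{i!}.\tag{7}$$
Write $\Delta_k=R_k-R_{k-1}$. We begin with standard facts (cf. [3]). All proofs for this section are in Appendix A.

**Proposition III.1.**

(i) Each $R_k$ is nondecreasing and concave, $0\le\Delta_{k+1}\le\Delta_k$, and $R_{j+k}(s+t)\ge R_j(s)+R_k(t)$.

(ii) If $r,p>0$ and $H(z)\ge r(p-z)$ on $[0,p]$, then $R_k(T)\ge p\,g_k(rT)$.

The next result lets a fixed split imitate any policy. It combines the rate-averaging idea of [4] with Scarf's moment bound [9], which [3] also uses.

**Proposition III.2.** Let $\Pi>0$, $\bar\theta$ and $\bar Q$ belong to any policy of any fleet at the hotspot, and let $\Gamma>0$. If $T>\bar\theta/\Gamma$ and the integer $k$ satisfies
$$(T-\bar\theta/\Gamma)(k-\bar Q/\Gamma)\ge T/4,\tag{8}$$
then $\Pi\le\Gamma R_k(T)$. Consequently, for all $n\ge1$ and $B>c/n$,
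$$S_n(B)\ge\Pi\,\frac{B-\sqrt{cB/n}}{\bar\theta+c\bar Q/n}.\tag{9}$$

### A. Two-parameter Reduction for a Single UAV

For one UAV, rescale time and energy so that $c=1$. The equation $H(z)=z$ has a unique positive root, and we take this root as the unit of money. Thus $H(1)=1$.

Let $-x$ be a subgradient of $H$ at 1. Then $x>0$, because $H$ tends to zero. Put
$$\hat p=1+\frac1x,\qquad \xi=\log(1+x),\qquad \tau=\int_0^1\frac{dz}{H(z)}.$$
Convexity and (4) give
$$H(z)\ge x(\hat p-z),\qquad R_1(\tau)=1,\qquad 0<\tau\le \xi/x<1.\tag{10}$$

**Proposition III.3.** In these units,
$$V(b)\le b-\tau\qquad(b\ge1),\tag{11}$$
$$R_k\Big(\tau+\frac{\mu-\xi}{x}\Big)\ge\hat p\,g_k(\mu)\qquad(k\ge1,\ \mu\ge\xi).\tag{12}$$

The parameter $\tau$ shifts both bounds by the same amount of energy. It therefore cancels when we compare them, leaving an inequality about Poisson variables.

## IV. Cost of a Single UAV's Pre-planned Energy Allocation in Stage II

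Let $s^*=1.146\ldots$ be the positive root of $e^s=2+s$, and define
$$\gamma=1+\max_{s\ge0}\frac{1-e^{-s}}{1+s}=1+e^{-s^*}=1.3178\ldots\tag{13}$$

**Theorem IV.1.** For one UAV at one hotspot, under Assumption II.1,
$$V(B)\le\gamma\,S(B)\qquad\text{for all }\alpha,c,B>0.$$
No smaller constant is valid, even for uniform valuations.

For tightness, take $\alpha=1$, valuations uniform on $[1,1+\varepsilon]$, and $B=2c+s^*$ with $c>s^*$. Capacity 1 earns at most $1+\varepsilon$. Capacity 2 leaves hovering time $s^*$ and earns at most $(1+\varepsilon)g_2(s^*)=1+\varepsilon$.

Now post price 1 for as long as the battery allows. The first user is served if he arrives by time $c+s^*$, and the second if he arrives by time $s^*$. The profit is
$$\big(1-e^{-c-s^*}\big)+\big(1-(1+s^*)e^{-s^*}\big)=\gamma-e^{-c-s^*}.$$
Letting $c\to\infty$ and $\varepsilon\to0$ proves tightness. The planner must choose between one almost certain sale and a short attempt at two. The adaptive UAV makes the attempt and keeps the safe sale as a fallback.

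The upper bound follows from three propositions, which together cover all cases. They use the units of Section III-A.

**Proposition IV.1.** If $B\le3$, then $V(B)\le\gamma S(B)$.

**Proposition IV.2.** The same bound holds if $B\ge3$ and $x\le6$, or if $B\ge5$.

**Proposition IV.3.** The same bound holds if $3\le B\le5$ and $x\ge6$.

Appendices B–D contain the proofs. The first produces the constant (13) from a differential inequality. The second compares (11) with (12). The third treats dense demand and a small battery, where (11) is too weak because it overlooks most of the energy stranded after the last sale.

## V. Cost of Symmetric Cooperation and Fixed Deployment in Stage I

### A. Cooperative UAVs at One Hotspot: Retiring Together or Not

**Theorem V.1.** Let $n$ UAVs arrive together at one hotspot with energy $B$ each, and let Assumption II.1 hold.

(i) For all parameters, $V_n(B)\le2S_n(B)$.

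(ii) If $nB>c$, then
$$V_n(B)\le\frac{2-1/n}{1-\sqrt{c/(nB)}}\,S_n(B).$$

(iii) For every $n$ and $\varepsilon>0$, there are $\alpha$, $c$ and a regular distribution on a bounded interval such that $V_n(B)\ge(2-1/n-\varepsilon)S_n(B)$ for all sufficiently large $B$.

Hence the supremum of $V_n/S_n$ over all fleets and instances is exactly 2.

The proof is in Appendix E. The example in (iii) has many users with low valuations and a few with very high ones. All but one UAV quickly spend their energy on the former and retire, while the last waits for the latter. Hovering times and capacities in this schedule are fixed in advance, and no sale is divided. The loss thus comes from the equal-time rule.

Unlike the loss of a single UAV, this loss persists for large batteries. It also occurs for the exponential valuations used in [1].

**Proposition V.1.** For exponential valuations with mean 1, $c=n$ and $\alpha=e^{3/2}/2$,
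$$\liminf_{B\to\infty}\frac{V_n(B)}{S_n(B)}\ge\frac32\left(1-\Big(\frac n{n+2}\Big)^n\right).$$

Appendix E proves this with a single fixed price. The guaranteed gain is $12.5\%$ for two UAVs and tends to about $29.7\%$ for large fleets.

### B. Multiple Hotspots with Free Movement

If each UAV stays at a hotspot chosen at launch, summing Theorem V.1(i) bounds the total profit by $2\Phi^*$. We now also allow adaptive movement.

All $N$ UAVs leave the station at time 0 with energy $B_0$. Flight costs one unit per unit distance, and $D_m$ is the shortest distance to hotspot $m$. UAVs fly at a common constant speed of at least 1, so flight draws at least as much power as hovering. A sale must be supplied by UAVs present at its hotspot. Hotspots have independent demand, and may differ in both rate and valuation distribution.

**Theorem V.2.** In this setting, suppose that every hotspot satisfies Assumption II.1 and $B_0-D_m>c$. Put $\epsilon=\max_m\sqrt{c/(B_0-D_m)}$. Then every policy that does not see the future earns at most
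$$\frac{2-1/N}{1-\epsilon}\,\Phi^*.$$
The factor $2-1/N$ is best possible as $\epsilon\to0$.

The proof, in Appendix F, assigns each hotspot a fractional number of UAVs according to the energy spent there, and then rounds.

## VI. Conclusion

In the continuous-time model with known demand, the scheme of [1] at one hotspot can be improved by a worst-case factor of exactly $1.3178\ldots$ for one UAV, and exactly 2 over all fleet sizes. For large batteries, the sharp factor for the whole scheme is $2-1/N$, even against the mobile fleets of Section V-B.

Some questions remain. For fixed $n\ge2$ and arbitrary battery size, we only place the worst ratio in $[2-1/n,\,2]$. We have not determined the worst ratio for mobile fleets with small batteries, and we have not treated the slotted-time model.

## Appendix A: Proofs of Propositions III.1–III.3

We repeatedly use the following *comparison* rule. Suppose that $u,w$ are Lipschitz, $u\le w$ initially, and $u'\le w'$ almost everywhere on the set where $u>w$. Then $u\le w$ throughout.

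**Proposition III.1.** We have $\Delta_1'=H(\Delta_1)\ge0$, and $\Delta_k'=H(\Delta_k)-H(\Delta_{k-1})$ for $k\ge2$. If $\Delta_{k-1}$ is nondecreasing, comparison gives $\Delta_k\le\Delta_{k-1}$, and hence $\Delta_k'\ge0$. By induction, every $\Delta_k$ is nonnegative and nondecreasing. So $R_k'=H(\Delta_k)$ is nonnegative and nonincreasing. Running two policies in succession gives superadditivity. This proves (i).

For (ii), note that $g_k'=1-(g_k-g_{k-1})$ and $0\le g_k-g_{k-1}\le g_1$. Given a nondecreasing Lipschitz function $s$ with $s(0)=0$, put $w_k=p\,g_k(s(t))$ and $d_k=w_k-w_{k-1}$. Then $w_k'=s'(p-d_k)$. Induction and comparison with (4) show that
$$s'(p-d_k)\le H(d_k)\ \text{ for all }k\quad\Longrightarrow\quad w_k\le R_k\ \text{ for all }k.\tag{14}$$
Take $s(t)=rt$. ∎

**Proposition III.2.** Put $r=\bar Q/\bar\theta$ and $p=\Pi/\bar Q$. By (6), $H(z)\ge r(p-z)$ for $z\geq0$. Thus $R_k(T)\ge pg$, where $g=g_k(\mu)$ and $\mu=rT$. For $Z$ Poisson with mean $\mu$,
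$$4(\mu-g)(k-g)=4\,\mathbb E(Z-k)^+\,\mathbb E(k-Z)^+=(\mathbb E|Z-k|)^2-(\mu-k)^2\le\mu.$$
Condition (8) says that $(\mu-\bar Q/\Gamma)(k-\bar Q/\Gamma)\ge\mu/4$, with both factors positive. Hence $g\ge\bar Q/\Gamma$, which gives $\Pi\le\Gamma R_k(T)$.

For (9), rescale so that $c=n$, and hence $B>1$. Take $\Gamma=(\bar\theta+\bar Q)/(B-\sqrt B)$ and $T=B-k$. The two factors in (8) sum to $\sqrt B>1$. Choose the integer $k$ so that they differ by at most 1. Both are then positive, so $1\le k<B$. Their product is at least $(B-1)/4\ge T/4$. ∎

**Proposition III.3.** For $0\le t\le1$, (5) gives $V(1+t)=R_1(t)$. This concave function lies below its tangent $1+t-\tau$ at $t=\tau$, so (11) holds on $[1,2]$. Since $H(1)=1$, the function $b-\tau$ satisfies the differential equation in (5). Comparison on successive unit intervals extends (11) to all $b\ge1$.

The function equal to $H$ on $[0,1]$ and to $x(\hat p-z)$ on $[1,\hat p]$ is convex and vanishes at $\hat p$. Therefore $H(z)/(\hat p-z)$ is nonincreasing on $[0,1]$. Use (14) with $p=\hat p$ and
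$$s(t)=\begin{cases}-\log\big(1-R_1(t)/\hat p\big),&t\le\tau,\\ \xi+x(t-\tau),&t\ge\tau.\end{cases}$$
For $t\le\tau$ we have $d_k\le w_1=R_1\le1$, and so
$$s'=\frac{H(R_1)}{\hat p-R_1}\le\frac{H(d_k)}{\hat p-d_k}.$$
For $t\ge\tau$, the hypothesis of (14) follows from (10). This proves (12). ∎

## Appendix B: Proof of Proposition IV.1

For $j\ge1$ and $t\in[0,1]$, put
$$z_j(t)=V(j+t)-V(j-1+t),\qquad G_j(t)=V(j+t)-R_j(t).$$
Then $z_1=\Delta_1$, $z_j(0)\ge0$, and $z_j'=H(z_j)-H(z_{j-1})$ for $j\ge2$. Induction and comparison give $z_j\ge\Delta_j$. Since $G_j'=H(z_j)-H(\Delta_j)$,
$$G_j\text{ is nonincreasing on }[0,1].\tag{15}$$

If $B\le2$, then $V(B)=S(B)$. So let $B=2+y$ with $0\le y\le1$, and define
$$P(t)=R_1(1+t),\qquad X=P-R_2,\qquad Y=P-R_1,\qquad G=G_2=z_2-\Delta_2.$$
At $t=0$, each of $P,X,Y,G,z_2$ equals $\rho=R_1(1)$. Wherever $z_2>P$, we have $z_2'\le0\le P'$. Hence $z_2\le P$, and both $z_2$ and $R_1$ lie in $[\Delta_2,P]$.

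This interval has positive length. Indeed, $R_1$ solves an autonomous Lipschitz equation with $H(0)>0$, so it is strictly increasing. Put
$$\lambda=\frac{H(\Delta_2)-H(P)}{P-\Delta_2}\ge0,\qquad s(t)=\int_0^t\lambda.$$
On $[\Delta_2,P]$, the function $H$ lies below its chord. Therefore
$$G'=H(z_2)-H(\Delta_2)\le-\lambda G,\qquad Y'=H(P)-H(R_1)\ge-\lambda Y,$$
which gives $G\le\rho e^{-s}\le Y$. Moreover, $X'=-\lambda(P-\Delta_2)=-\lambda(X+P-Y)$. Hence
$$(Xe^s)'=-\lambda e^s(P-Y)\ge-\lambda(Pe^s-\rho).$$
Since $P$ is nondecreasing, integration yields $Xe^s\ge\rho(1+s)-P(e^s-1)$. At any time when $X\ge0$, we conclude that
$$G\le\rho e^{-s}\le\frac{X+P(1-e^{-s})}{1+s}\le X+(\gamma-1)P.\tag{16}$$

If $X(y)\ge0$, then $V(B)=P(y)-X(y)+G(y)\le\gamma P(y)\le\gamma S(B)$.

Otherwise $X(t)=0$ for some $t<y$. By (15) and (16),
$$G(y)\le G(t)\le(\gamma-1)R_2(t)\le(\gamma-1)R_2(y).$$
Thus $V(B)\le\gamma R_2(y)\le\gamma S(B)$. ∎

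## Appendix C: Proof of Proposition IV.2

Set $\beta=0.759>1/\gamma$, and let
$$I_k=\{b\ge k:\ R_k(b-k)\ge\beta(b-\tau)\}.$$
Each $I_k$ is an interval, by concavity. By (11), the desired bound holds whenever $B$ lies in some $I_k$ with $k\geq1$. Denote by $C(k,\mu)$ the inequality
$$(1+x)g_k(\mu)\ge\beta(kx+\mu-\xi).$$
If it holds and $\mu\ge\xi$, then (12) gives $k+\tau+(\mu-\xi)/x\in I_k$.

We first show that
$$g_{k+1}(\mu+1)\ge g_k(\mu)+\beta\qquad(k\ge1,\ \mu\ge0).\tag{17}$$
Let $Z,Z'$ be independent Poisson variables with means $\mu$ and 1. Given $Z$, the mean of $\min(k+1,Z+Z')-\min(k,Z)$ is $1-1/e$ if $Z=k$, and at least $2-3/e$ otherwise. Since $\Pr(Z=k)\le k^ke^{-k}/k!<1/2$, the overall mean exceeds $(3-4/e)/2>0.764$. This proves (17).

Thus $C(k,\mu)$ implies $C(k+1,\mu+1)$. Also, $C(k+1,\mu)$ and $C(k,\mu+x)$ refer to the same value of $b$. If both hold for some $\mu\ge\xi$, then $I_j$ meets $I_{j+1}$ for every $j\ge k$. These intervals then cover everything to the right of any point of $I_k$.

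**Case 1: $x\le1$.** We have $1+\tau\in I_1$. Take $\mu=\xi+0.56-0.3x$. The conditions $C(1,\mu+x)$ and $C(2,\mu)$ both have right side $\beta(0.56+1.7x)$. Using $\xi\le0.194+x/2$, their left sides are at least
$$1+x-e^{-0.56-0.7x}\qquad\text{and}\qquad 2+2x-e^{0.3x-0.56}(2.754+0.2x).$$
Both expressions are concave, so it suffices to check the endpoints:

| $x$ | First expression | Second expression | Right side |
|---|---|---|---|
| 0 | $>0.428$ | $>0.426$ | $<0.4251$ |
| 1 | $>1.716$ | $>1.722$ | $<1.7154$ |

Hence every $B\ge1+\tau$ is covered.

**Case 2: $1\le x\le6$.** Condition $C(2,\xi+0.3)$ reads
$$2+2x-e^{-0.3}(2.3+\xi)\ge\beta(2x+0.3).$$
At $x=1$, the left side exceeds $1.78$ and the right side is below $1.75$. The difference has derivative $0.482-e^{-0.3}/(1+x)>0$. So $I_2$ contains the point $2+\tau+0.3/x$, which is at most $2+(\xi+0.3)/x\le3$.

Next consider $C(3,2.35)$ and $C(2,2.35+x)$. Both have right side $\beta(3x+2.35-\xi)$. In the first, the left side minus the right side is clearly concave in $x$. In the second, with $\mu=2.35+x$, this difference has second derivative
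$$e^{-\mu}\big(2-(x-1)\mu\big)-\frac{\beta}{(1+x)^2}\le\frac{8e^{-3.35}-\beta}{(1+x)^2}<0,$$
where we used $(1+x)^2e^{-x}\le4/e$. Again the endpoints suffice:

| $x$ | $(1+x)g_3(2.35)$ | $(1+x)g_2(2.35+x)$ | Right side |
|---|---|---|---|
| 1 | $>4.00$ | $>3.62$ | $<3.54$ |
| 6 | $>14.01$ | $>13.98$ | $<13.97$ |

Hence every $B\ge3$ is covered.

**Case 3: $x\ge6$.** We have $g_4(4)>3.2>4\beta$ and $g_4(11)>3.9>5\beta$. By (17), $g_k(k)\ge\beta k$ for $k\ge4$, and $g_{k-1}(k+x)\ge\beta k$ for $k\ge5$. Proposition III.1(ii) and (10) now give $k\hat p\in I_k$ for $k\ge4$, and $k\hat p\in I_{k-1}$ for $k\ge5$. Since $4\hat p<5$, every $B\ge5$ is covered. ∎

## Appendix D: Proof of Proposition IV.3

Write $B=K+y$ with $K\in\{3,4\}$ and $0\le y\le1$. Since $x\ge6$, we have $\tau\le(\log7)/6<1/3$.

**Step 1: reduction to small $y$.** With $\mu=\xi+0.4$, condition $C(3,\mu)$ reads
$$3(1+x)-e^{-0.4}(3+2\mu+\mu^2/2)\ge\beta(3x+0.4).$$
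At $x=6$, the left side exceeds $13.99$ and the right side is below $13.97$. The difference has derivative $0.723-e^{-0.4}(2+\mu)/(1+x)$, which exceeds $0.3$ for $x\ge6$. So $C(3,\xi+0.4)$ holds, and (17) gives $C(4,\xi+1.4)$.

Put $y_K=\tau+(K-2.6)/x<1$. Then $K+y_K\in I_K$, and so $G_K(y_K)\le(\gamma-1)R_K(y_K)$. By (15), this inequality persists on $[y_K,1]$. We may therefore assume $y\le y_K$.

**Step 2: an auxiliary parameter.** Define
$$\sigma=\min\big\{R_{K-1}(1+(K-2)\tau)-(K-1),\ \ 1-\tau\big\}.$$
Superadditivity and (10) give
$$R_{k+1}(t+\tau)\ge R_k(t)+1.\tag{18}$$
The first entry in the minimum is therefore at least
$$R_2(1)-2\ge\hat p\,g_2(x)-2=\frac{2-(1+x)(2+x)e^{-x}}x\ge\frac{1.86}x.$$
The second entry also exceeds $1.86/x$. The tangent to $\log(1+x)$ at $x=9$ gives $\xi\le0.1x+1.41$. Hence
$$1/x\le\sigma/1.86,\qquad \tau\le0.1+0.76\sigma.\tag{19}$$

We claim that
$$V(j)\le j-1+\sigma\qquad(j=1,\dots,K).\tag{20}$$
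This is clear for $j=1$, and it is (11) if $\sigma=1-\tau$. For the remaining cases, we show that
$$V(i+t)\le R_i(t+(i-1)\tau)\qquad(i\ge1,\ \tau\le t\le1).$$
This is an equality for $i=1$. At $t=\tau$ it follows from $V(i+\tau)\le i\le R_i(i\tau)$. The statement for $i-1$ gives $V(i-1+t)\le R_{i-1}(t+(i-1)\tau)$, so comparison proves it for $i$. Taking $i=j-1$ and $t=1$, and applying (18) $K-j$ times, proves (20).

**Step 3: the gap left by (11).** Let $d=B-\tau-S(B)\ge0$. The concave function $R_{K-1}$ is at least $K-1$ at $(K-1)\tau<1$, and at least $K-1+\sigma$ at $1+(K-2)\tau$. The line through these two lower bounds has slope $\sigma/(1-\tau)\le1$. As $S(B)\ge R_{K-1}(1+y)$, we obtain
$$S(B)\ge K-1,\qquad S(B)\ge K-1+\sigma-\big((K-2)\tau-y\big)^+.$$
Thus $d\le1-\sigma+\max\{y-\tau,(K-3)\tau\}$. By $y\le y_K$ and (19),
$$d\le1-0.78\sigma\ \ \text{ if }K=3,\qquad d\le1.1-0.24\sigma\ \ \text{ if }K=4.\tag{21}$$

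**Step 4: the adaptive policy also falls short of (11).** For $t\in[0,1]$ and $1\le j\le K$, put
$$u_j(t)=j+t-\tau-V(j+t),\qquad \ell_j(t)=j+t-\tau-R_j(t).$$
Then $0\le u_j\le\ell_j$ and $u_1=\ell_1$. Also
$$\ell_K(y)\ge d,\qquad V(B)-S(B)=d-u_K(y).$$
For $j\ge2$, both families satisfy
$$w_j'=-\phi(w_j-w_{j-1}),\qquad\text{where }\ \phi(\delta)=H(1-\delta)-1.$$
The function $\phi$ is convex and nondecreasing, with $\phi(0)=0$. Hence $\phi(a\delta)\le a\phi(\delta)$ for all real $\delta$ and all $a\in[0,1]$.

Let $a_j=(1-\tau-\sigma)/(j-\tau)\in[0,1]$, which is nonincreasing in $j$. We claim that
$$u_j\ge a_j\ell_j.\tag{22}$$
This holds for $j=1$, and it holds at $t=0$ by (20). Inductively $u_{j-1}\ge a_j\ell_{j-1}$, so
$$(a_j\ell_j)'\le-\phi(a_j\ell_j-a_j\ell_{j-1})\le-\phi(a_j\ell_j-u_{j-1}).$$
Comparison proves (22).

**Step 5: $K=4$.** By (21) and (22),
$$V(B)-S(B)\le(1-a_4)d\le\frac{(3+\sigma)(1.1-0.24\sigma)}{4-\tau}\le\frac{3.451}{11/3}<0.942.$$
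This is less than $3(\gamma-1)\le(\gamma-1)S(B)$.

**Step 6: $K=3$.** Here we strengthen (22). Put $a=a_2$ and
$$\psi(\ell)=a\big(\ell-e^{\ell+\tau-3}\big)\qquad(\ell\le3-\tau).$$
On this domain $0\le\psi'\le1$. Concavity and $R_1(1)\ge1$ give $R_3(t)\ge R_1(t)\ge t$ on $[0,1]$, so $\ell_3(t)$ lies in the domain. Initially $\psi(\ell_3(0))=1-\tau-\sigma\le u_3(0)$.

Write $\delta=\ell_3-\ell_2=1-\Delta_3\le1$ and $\omega=e^{\ell_3+\tau-3}$. Since $u_2\ge a\ell_2$,
$$\psi(\ell_3)-u_2\le a(\delta-\omega)\le a(1-\omega)\delta=\psi'(\ell_3)\,\delta.$$
Consequently
$$\frac{d}{dt}\psi(\ell_3)=-\psi'(\ell_3)\phi(\delta)\le-\phi\big(\psi(\ell_3)-u_2\big).$$
Comparison gives $u_3(y)\ge\psi(\ell_3(y))\ge\psi(d)$.

By (19) and (21), $d+\tau\le1.1$, so $e^{d+\tau-3}<0.15$. Therefore
$$V(B)-S(B)\le d-\psi(d)\le0.15+(1-a)(d-0.15)\le0.15+\frac{(1+\sigma)(0.85-0.78\sigma)}{1.9-0.76\sigma}.$$
The last fraction is at most $0.485$, because $0.78\sigma^2-0.4386\sigma+0.0715$ has negative discriminant. Thus
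$$V(B)-S(B)\le0.635<2(\gamma-1)\le(\gamma-1)S(B).\qquad∎$$

## Appendix E: Proofs of Theorem V.1 and Proposition V.1

Rescale so that $c=n$. Then $S_n(B)=\max_kR_k(B-k)$. If $B\le1$, both profits vanish. So assume $B>1$, and fix a policy with $\Pi>0$.

**Part (ii).** On every path, $\theta\le B$ and $\theta+nQ\le nB$. Hence $\theta+Q\le(2-1/n)B$. Apply (9).

**Part (i).** The open times form an interval starting at 0. Suppose that the hotspot is open at time $t$, with $j$ UAVs aloft and $i$ sales made earlier. Each UAV holds at most $B-t$, so $j(B-t)\ge n$. Counting all energy gives $jt+ni+n\le nB$. Therefore
$$t\le B-1,\qquad B-i\ge1+\frac t{B-t}=\frac B{B-t}.\tag{23}$$
At most one sale occurs at time $\theta$. Letting $t\uparrow\theta$ gives, almost surely,
$$B-Q\ge\frac\theta{B-\theta},\qquad Q<B.\tag{24}$$

*Case $B\le2$.* There is at most one sale, and it occurs by time $B-1$. So $\Pi\le R_1(B-1)$.

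*Case $2<B\le6$.* Let $k=\lceil B/2\rceil\in\{2,3\}$. Cut the run at the $k$th sale or at time $B-k$, whichever comes first. The part up to the cut earns at most $R_k(B-k)$. The remainder makes at most $k-1$ sales and lasts at most $B-k+1$:

- If the cut is at time $B-k$, the fleet afterwards holds less than $nk$, which allows at most $k-1$ sales. By (23), it stays open for at most $k-1\le B-k+1$ more time.
- If the cut is at the $k$th sale, then $Q<B\le2k$ leaves at most $k-1$ sales. At any later open time, (23) gives $B-t\ge B/(B-k)\ge2\ge k-1$.

By the strong Markov property, $\Pi\le R_k(B-k)+R_{k-1}(B-k+1)\le2S_n(B)$.

*Case $B>6$.* Put $a=B-\theta$ and $b=B-Q$. By (24), $a(b+1)\ge B$. We check that $B\ge(4-b)(b+1)$. If $Q\le4$, then $b>2$ and the right side is below 6. If $Q\ge5$, the difference equals $Q-5+(b-1)^2\ge0$. Hence $a+b\ge4$ almost surely, and
$$w:=2B-\bar\theta-\bar Q\ge4.$$
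Jensen's inequality applied to (24) gives
$$\bar\theta\le(B-\bar\theta)(B-\bar Q)\le w^2/4.$$
Choose an integer $k$ such that $u=2(B-k)-\bar\theta$ is within 1 of $(w-\frac12)/2$. Both $u$ and $w-u=2k-\bar Q$ are positive, so $1\le k<B$. With $T=B-k=(u+\bar\theta)/2$,
$$u(w-u)-T=u\big(w-\tfrac12-u\big)-\frac{\bar\theta}2\ge\frac{(w-\frac12)^2}4-1-\frac{w^2}8=\frac{w^2-2w-7.5}8>0.$$
This is (8) with $\Gamma=2$, so $\Pi\le2S_n(B)$.

**Part (iii).** Fix $0<\delta<1/(n+1)$. Let $\alpha=1/\delta$ and
$$v=1+\frac1{\delta^2+U},\qquad U\text{ uniform on }[0,\alpha].$$
For $0\le r\le\alpha$, the price $p(r)=1+1/(\delta^2+r)$ sells at rate $r$. The virtual valuation at $p(r)$ is the derivative of the strictly concave function $rp(r)$, so the distribution is regular. Also $H(1)\le1$, which gives $R_k(T)\le k+T$. Thus $S_n(B)\le B$.

Consider the following schedule as $B\to\infty$.

1. Until time $\delta B$, post price 1. UAVs $1,\dots,n-1$ serve up to $\lfloor(1-\delta)B/n\rfloor$ users each, and then retire. Mean demand is $B$, so by the law of large numbers they earn $(1-\delta)(1-1/n)B-o(B)$.
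2. From then until time $(1-n\delta)B$, UAV $n$ posts $p(\delta)$ and serves up to $\lfloor\delta B\rfloor$ users. Mean demand is $\delta(1-(n+1)\delta)B$, so it earns at least $(1-(n+1)\delta)B/(1+\delta)-o(B)$.

Each UAV spends at most $B$. Choosing $\delta$ small and then $B$ large proves (iii). ∎

**Proposition V.1.** Here $H(1/2)=1/2$, so $S_n(B)\le B/2$. The price $3/2$ sells at rate $1/2$. Put $q=n/(n+2)$. Let UAV $i$ serve at this price during $[B(1-q^{i-1}),\,B(1-q^i)]$, and then retire.

After paying for hovering, UAV $i$ can serve $\lfloor Bq^i/n\rfloor$ users. Its mean demand is $Bq^{i-1}(1-q)/2=Bq^i/n$. By the law of large numbers, the total profit is $\frac34(1-q^n)B-o(B)$. ∎

## Appendix F: Proof of Theorem V.2

Fix a policy, and let $\Pi_m,\theta_m,Q_m$ refer to hotspot $m$. Write $B_m=B_0-D_m$, and let $s\ge1$ be the flying speed. A UAV at hotspot $m$ at time $t$ has $t\ge D_m/s$, and has spent at least $D_m+t-D_m/s$. Hence $\theta_m\le B_m$.

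Define
$$\nu_m=\frac{\bar\theta_m+c\bar Q_m}{B_m}.$$
The energy spent at hotspot $m$ is at least $\theta_m+cQ_m$. The energy that one UAV spends at all hotspots together is at most the smallest $B_m$ among those it visits. Summing over UAVs gives $\sum_m\nu_m\le N$.

We round by systematic sampling [10]. For $U$ uniform on $[0,1)$, let
$$n_m=\Big\lfloor U+\sum_{i\le m}\nu_i\Big\rfloor-\Big\lfloor U+\sum_{i<m}\nu_i\Big\rfloor.$$
Then $\sum_mn_m\le N$, $n_m\in\{\lfloor\nu_m\rfloor,\lceil\nu_m\rceil\}$ and $\mathbb E n_m=\nu_m$.

Fix $m$ with $\Pi_m>0$, and write $\nu=\nu_m$. For $n\ge1$,
$$\bar\theta_m+\frac{c\bar Q_m}n\le B_m\,\frac{n-1+\nu}n.$$
So (9) gives $S_n^{(m)}(B_m)\ge(1-\epsilon)\Pi_m\,h(n)$, where $h(n)=n/(n-1+\nu)$ for $n\geq1$ and $h(0)=0$.

Let $J=\lceil\nu\rceil\le N$, and write $\nu=J-1+\eta$ with $0<\eta\le1$. If $J=1$, then $\mathbb E h(n_m)=1$. Otherwise
$$\mathbb E h(n_m)=\frac12+\frac{(1-\eta)^2}{2(2J-3+\eta)}+\frac{\eta(2-\eta)}{2(2J-2+\eta)}\ge\frac12+\frac1{2(2J-1)}.$$
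In both cases $\mathbb E h(n_m)\ge1/(2-1/N)$.

Since (1) is nondecreasing in $n$, any unassigned UAVs can be added without loss. Therefore
$$\Phi^*\ge\mathbb E\sum_mS^{(m)}_{n_m}(B_m)\ge\frac{1-\epsilon}{2-1/N}\sum_m\Pi_m.$$
Tightness follows from Theorem V.1(iii) with a single hotspot. ∎

## References

[1] X. Wang and L. Duan, "Dynamic pricing and capacity allocation of UAV-provided mobile services," *Proc. IEEE INFOCOM*, 2019. arXiv:1812.02910.

[2] X. Wang and L. Duan, "Economic analysis of unmanned aerial vehicle (UAV) provided mobile services," *IEEE Trans. Mobile Computing*, doi:10.1109/TMC.2020.2973088.

[3] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, 1994.

[4] O. Besbes, A. N. Elmachtoub, and Y. Sun, "Static pricing: Universal guarantees for reusable resources," *Operations Research*, 2022. arXiv:1905.00731.

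[5] A. N. Elmachtoub and J. Shi, "The power of static pricing for reusable resources," arXiv:2302.11723.

[6] J. Jiang, "Competitive analysis of stock-based thresholds via prophet inequalities in continuous time," arXiv:2608.12073.

[7] M. Faw, O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Learning to maximize welfare with a reusable resource," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[8] J. N. Franklin, "The range of a fleet of aircraft," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[9] H. Scarf, "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

[10] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.
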